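\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,cite,algorithm,algorithmic}
\newtheorem{thrm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Random Walk Decentralized Learning Without Entrapment or Error Gap: Optimal Rates for Every Smoothness Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study learning by a random walk on a graph whose $n$ nodes hold $\mu$-strongly convex losses with very different smoothness constants $L_v$. Importance sampling can entrap the walk. The Metropolis-Hastings with L\'evy Jumps (MHLJ) algorithm frees it, but its guarantee has a non-vanishing error gap and a rate that multiplies the condition number by the mixing time. We propose Stopped Jumps with Local Acceleration (SJLA), which has no error gap and stores no vectors at the nodes. If the local gradients have variance $\sigma^2$ at the optimum, SJLA reaches squared error $\cO(\sigma^2/(\mu^2K))$ with $\cO(\tau K)$ expected hops and, after a logarithmic local warm-up, $\cO(K+s_K\sqrt K)$ expected gradient evaluations. Here $\tau$ is a relaxation time of the graph, and $s_K$ is the mean of $\sqrt{L_v/\mu}$ with the largest $1/K$ fraction removed. Communication is therefore independent of the smoothness constants, and computation is independent of the graph. We prove two lower bounds that match up to absolute constants. The bound on gradients holds for every smoothness profile, every $2\le K\le n$ and all randomized algorithms. The bound on hops holds in the worst case over graphs, for all algorithms that explore the graph locally.
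\end{abstract}

\section{Introduction}

When training data is spread over many devices, a central server is both a bottleneck and a point of failure. Random walk learning does without one. A single copy of the model travels along the links of a network, and the device holding it improves it with its own data. The aim is to solve
\begin{align}
\min_{x\in\R^d} f(x),\qquad f(x)=\frac1n\sum_{v\in V}f_v(x),\label{obj}
\end{align}
where $V$ is the set of $n$ devices and $f_v$ is the loss of device $v$.

The main design question is how the model should move when the smoothness constants $L_v$ of the losses differ widely. Three answers have been proposed.
\begin{enumerate}
\item Use the Metropolis-Hastings (MH) rule to visit all nodes equally often \cite{johansson}. The step size is then limited by the largest $L_v$.
\item Use MH to visit $v$ in proportion to $L_v$ \cite{ayache}. The walk may then be entrapped at nodes with large $L_v$ \cite{liu24}.
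\item Perturb the second walk with L\'evy jumps. This is the MHLJ algorithm of Liu, El Rouayheb and Dwyer \cite{liu24}. The jumps change the stationary distribution, which leaves an error gap in the convergence theorem.
\end{enumerate}
We show that the trade-off between entrapment and error gap can be avoided. Under the assumptions of \cite{liu24}, large smoothness constants need not cost any communication, and we determine how much computation they must cost.

\subsection{Previous Work}

The closest results are \cite[Theorem 1]{liu24} and its 2026 extension \cite{liu26}, both recalled in Section III. The extension uses the spectral gap in place of the mixing time and keeps an error gap. As practical remedies, it suggests lowering the jump probability or switching to uniform sampling. Both papers build on Even's analysis of Markov chain SGD \cite{even}. A linear dependence on the mixing time, with lower bounds, is obtained in \cite{beznosikov,sarkar}; see also \cite{kar}. Those works take the chain as given and impose a growth condition on the noise at every point. Their bounds on the number of transitions depend on the smoothness.

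For independent samples, the stochastic proximal point method has a smoothness-free rate \cite{asi,khaled}. Khaled and Jin \cite{khaled} solve its subproblems by accelerated descent, which gives a centralized precedent for our gradient bound, with the largest $L_v$ and extra logarithms. Letting a chain mix between updates is also a known device \cite{bresler,hendrikx}. Our algorithm combines these two ideas. Its analysis loses no logarithms and allows any jump length.

Variance-reduced methods \cite{even,hendrikx} keep a table of local vectors, and their costs grow at least linearly with $n$. In that regime, Wang and Zhang \cite{wang} showed that the centralized complexity is governed by $\sum_v\sqrt{L_v}$. Like the first term of \cite[Theorem 1]{liu24}, our bounds depend on the noise at the optimum and have no explicit factor of $n$.

Our lower bounds adapt three known techniques: direct sums of hard instances \cite{lanzhou,woodworth}, the smoothed Nemirovski function \cite{guzman,diakonikolas}, and graphs with parts that local exploration rarely finds. Chierichetti and Haddadan \cite{chierichetti} used such graphs to prove an analogue of our hop bound for estimating an average.

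\subsection{Contributions}

Write the target squared error as $\sigma^2/(\mu^2K)$, up to a constant. Table~\ref{tab} compares the guarantees.
\begin{enumerate}
\item SJLA has no error gap for any jump length. It needs $\cO(\tau K)$ hops whatever the $L_v$ and the initial error are, and $\cO(K+s_K\sqrt K)$ gradients plus a warm-up whatever the graph is (Theorem~\ref{thm:main}).
\item For every profile $(L_v)$ and every $2\le K\le n$, any randomized algorithm needs $\Omega(K+s_K\sqrt K)$ gradients, even with a central server (Theorem~\ref{thm:grad}). So heterogeneity enters through a trimmed mean of the $\sqrt{L_v}$, and the nodes that importance sampling favors most may be skipped altogether.
\item On some graphs of average degree below $3$, any locally exploring algorithm needs $\Omega(\tau K)$ hops (Theorem~\ref{thm:hop}).
\end{enumerate}

\begin{table}[h]
\centering
\caption{Cost of squared error $\cO(\sigma^2/(\mu^2K))$. The notation is defined in Sections II and III.}
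\label{tab}
\begin{tabular}{lccc}
\toprule
Method & Gradient evaluations & Transitions & Error gap\\
\midrule
Markov chain SGD \cite{even} & $\tilde\cO(\kappa_{\max}\tau_{mix}K)$ & same & no\\
MHLJ \cite{liu24,liu26} & $\tilde\cO\big(\bar\kappa\,\frac{\bar L}{L_{\min}\eta}\,K\big)$ & same & yes\\
Proximal point \cite{khaled} & $\tilde\cO(K+\sqrt{\kappa_{\max}K})$ & needs independent samples & no\\
SJLA & $\cO(K+s_K\sqrt K+s_KB_0)$ & $\cO(\tau K)$ & no\\
\midrule
Lower bounds & $\Omega(K+s_K\sqrt K)$ for $K\le n$ & $\Omega(\tau K)$, worst-case graph & \\
\bottomrule
\end{tabular}
\end{table}

\subsection{Organization}

Section II fixes the setting. Section III reviews importance sampling and the guarantee for MHLJ, and Section IV explains its error gap. Section V describes SJLA. Section VI states the convergence theorem, its two main lemmas and the lower bounds. The proofs are in the Appendix.

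\section{Problem Setting}

\subsection{Network and Objective Function}

The network is a connected undirected graph $G=(V,E)$ with $n\ge2$ nodes. Let $x^*$ be the minimizer of \eqref{obj} and let $g_v=\nabla f_v(x^*)$, so that $\sum_vg_v=0$. We make three assumptions throughout, with $\mu,\sigma>0$.

\textit{Assumption 1.} Each $f_v$ is $L_v$-smooth: $\nabla f_v$ is $L_v$-Lipschitz on $\R^d$.

\textit{Assumption 2.} Each $f_v$ is $\mu$-strongly convex: $f_v-\frac\mu2\norm{\cdot}^2$ is convex.

\textit{Assumption 3.} $\frac1n\sum_v\norm{g_v}^2\le\sigma^2$.

The condition $\max_v\norm{g_v}\le\sigma_*$ of \cite{liu24} implies Assumption 3 with $\sigma=\sigma_*$. For the initial model $x^0$ we write
\[
R=\norm{x^0-x^*},\qquad B_0=\big\lceil 8\ln\max\{1,\mu^2R^2/\sigma^2\}\big\rceil .
\]

\subsection{Data Heterogeneity}

Let $L_{\min}$, $\bar L$ and $L_{\max}$ be the minimum, mean and maximum of the $L_v$. Put $\kappa_v=L_v/\mu$, $\bar\kappa=\bar L/\mu$ and $\kappa_{\max}=L_{\max}/\mu$. Number the nodes so that $\kappa_1\ge\dots\ge\kappa_n\ge1$. For nonempty $S\subseteq V$ and an integer $K\ge2$, define
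\begin{align}
s(S)=\frac1{|S|}\sum_{v\in S}\sqrt{\kappa_v},\qquad S_K=\{v:v>\lfloor n/K\rfloor\},\qquad s_K=s(S_K),\qquad s=s(V).
\end{align}
Then $1\le s_K\le s\le\sqrt{\bar\kappa}$.

\subsection{Random Walk Learning}

We count two costs. A \emph{hop} sends the model across an edge. A \emph{gradient evaluation} computes one $\nabla f_v$ at one point.

We describe a walk by weights $w(v,u)\ge0$ on ordered pairs of distinct adjacent nodes. The positive weights must form a strongly connected digraph on $V$ and satisfy
\begin{align}
w(v):=\sum_uw(v,u)=\sum_uw(u,v),\qquad \sum_vw(v)\le n.\label{weights}
\end{align}
Let $(\cL y)_v=\sum_uw(v,u)(y_v-y_u)$ for $y\in\R^V$. By \eqref{weights},
\begin{align}
\cL\one=0,\qquad \one^\top\cL=0,\qquad y^\top\cL y=\tfrac12\sum_{v,u}w(v,u)(y_v-y_u)^2.\label{laplace}
\end{align}
Hence $\cL$ is a bijection of $\one^\perp$. As in \cite{chatterjee}, we define the relaxation time through the smallest nonzero singular value:
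\begin{align}
\tau=\max_{y\perp\one,\ y\ne0}\norm y/\norm{\cL y}.\label{tau}
\end{align}
Three choices of weights are useful.
\begin{enumerate}
\item \emph{Simple random walk}, our default. Give every edge the weight $1/\overline{\deg}$, where $\overline{\deg}$ is the average degree without self-loops. Then $\tau=\overline{\deg}/\lambda_2$, where $\lambda_2$ is the algebraic connectivity of $G$.
\item \emph{An irreducible reversible chain} $Q$ with stationary law $\nu$ and spectral gap $\eta$. Take $w(v,u)=n\nu_vQ(v,u)$. For $y\perp\one$ we have $y^\top\cL y\ge n\eta\operatorname{Var}_\nu(y)\ge n\eta\nu_{\min}\norm y^2$, so $\tau\le1/(n\nu_{\min}\eta)$.
\item \emph{A non-reversible walk.} For example, unit clockwise weights on a ring give $\tau=1/(2\sin(\pi/n))\le n/4$, against order $n^2$ for the default.
\end{enumerate}

\section{Importance Sampling}

Centralized importance sampling \cite{needell} draws $v$ with probability proportional to $L_v$ and performs the update $x\leftarrow x-\gamma\frac{\bar L}{L_v}\nabla f_v(x)$. On a graph, these frequencies are produced by the MH chain \cite{ayache}
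\[
P_{IS}(v,u)=\min\Big\{\frac1{\deg(v)},\frac{L_u}{\deg(u)L_v}\Big\},\qquad u\ne v,\ (v,u)\in E .
\]
MHLJ keeps the update and moves according to $P=(1-p_J)P_{IS}+p_JP_{\text{L\'evy}}$, where $P_{\text{L\'evy}}$ makes a random number of simple random walk steps. Let $\tau_{mix}$ be the mixing time of $P$. With the dependence on $\mu$ suppressed, \cite[Theorem 1]{liu24} states that
\begin{align}
\E\norm{x^T-x^*}^2\le\tilde\cO\Big(\frac{\bar L^2\tau_{mix}\sigma_*^2}{L_{\min}T}\Big)+\cO\big(p_J^2\norm{P_{IS}-P_{\text{L\'evy}}}_1^2\big).\label{old}
\end{align}
In \cite[Corollary 1]{liu26}, an error of $\epsilon$ plus a gap is reached after
\begin{align}
T=\Big\lceil\bar\kappa\cdot\frac{\bar L}{L_{\min}\eta}\cdot\frac{\sigma^2}{\mu^2\epsilon}\cdot\log\frac{4R^2}{\epsilon}\Big\rceil\label{old2}
\end{align}
iterations, where $\eta$ is the spectral gap of $P$.

\section{The Entrapment Problem}

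Under $P_{IS}$, a node whose constant is $\Lambda$ times those of its neighbors can hold the walk for order $\Lambda$ iterations. The following example shows what it costs to shorten this stay with jumps.

Take two adjacent nodes with self-loops, $\Lambda>1$, and
\[
f_1(x)=\tfrac\mu2(x_1-\sigma/\mu)^2+\tfrac{\Lambda\mu}2x_2^2,\qquad f_2(x)=\tfrac\mu2(x_1+\sigma/\mu)^2+\tfrac\mu2x_2^2 .
\]
Here $x^*=0$, $L_1=\Lambda\mu$ and $L_2=\mu$. MHLJ has $P(2,1)=1/2$ and $P(1,2)=\omega/(2\Lambda)$, where $\omega=1+p_J(\Lambda-1)$ is the factor by which the jumps speed up the escape. The stationary law has $\nu_1/\nu_2=\Lambda/\omega$. The mean update therefore follows the gradient of $f_1+\omega f_2$, whose minimizer is at distance $\frac{\omega-1}{\omega+1}\cdot\frac\sigma\mu$ from $x^*$. Merely doubling the escape rate moves the target by $\sigma/(3\mu)$, a third of the error of training on one node alone.

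The long stay is what gives node $1$ its correct weight, because each of its steps is small. We therefore keep the total weight of every visit the same, and let the node deliver that weight in fewer steps.

\section{SJLA Algorithm}

SJLA alternates jumps and local updates. Its parameters are a jump length $\ell>0$, the number $K$ of jumps, the number $B$ of warm-up updates, and a set $S\subseteq V$ of nodes that compute. Nodes outside $S$ only relay the model. The simplest choice is $S=V$.

\textit{Stopped jump.} At its current node $v$, including the node where it begins, the jump stops with probability $1/(1+\ell w(v))$ if $v\in S$, and with probability $0$ if $v\notin S$. If it does not stop, it hops to $u$ with probability $w(v,u)/w(v)$ and repeats. We write $\mathsf{Jump}(v)$ for the node where a jump begun at $v$ stops.

With the default weights this is a simple random walk, as in a L\'evy jump, except that the stopping probability depends on the current degree. For $S=V$ it is a continuous-time walk observed at an exponential time. Continuous-time walks were used to remove degree bias in \cite{massoulie}.

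\textit{Local update.} For $0<\gamma\le1/(4\mu)$, the point $\mathsf{Local}(v,x,\gamma)$ is computed as follows. Set
\[
a=\frac{4\gamma}{1-2\gamma\mu},\qquad m=\big\lceil2\sqrt{aL_v}\big\rceil,\qquad \theta_j=\frac2{j+1},\qquad A_j=\frac{j(j+1)}{m(m+1)} .
\]
Start from $u_0=z_0=x$ and $p_0=0$. For $j=1,\dots,m$, let
\begin{equation}\label{local}
\begin{aligned}
y_j&=(1-\theta_j)z_{j-1}+\theta_ju_{j-1},\\
p_j&=p_{j-1}+\theta_jA_j\big(\nabla f_v(y_j)-\mu(y_j-x)\big),\\
u_j&=x-ap_j/\big(1+A_j(1+a\mu)\big),\\
z_j&=(1-\theta_j)z_{j-1}+\theta_ju_j .
\end{aligned}
\end{equation}
Return $(x+u_m)/2$. The loop is an accelerated method \cite{tseng} applied to a proximal subproblem, used in the spirit of gradient sliding \cite{lan}. The output is built from $u_m$ rather than from the approximate minimizer $z_m$. This is why no accuracy parameter is needed.

\begin{algorithm}[h]
\caption{Stopped Jumps with Local Acceleration (SJLA)}
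\begin{algorithmic}[1]
\REQUIRE $x^0$, $\mu$, $\ell$, $K$, $B$, $S$, and a node $v_0$ uniform on $S$
\STATE $x^1\leftarrow x^0$; repeat $B$ times: $x^1\leftarrow\mathsf{Local}(v_0,x^1,1/(4\mu))$
\FOR{$k=1,\dots,K$}
\STATE $v_k\leftarrow\mathsf{Jump}(v_{k-1})$
\STATE $x^{k+1}\leftarrow\mathsf{Local}(v_k,x^k,\gamma_k)$, where $\gamma_k=3/(\mu(k+11))$
\ENDFOR
\RETURN $\hat x=x^{K+1}$
\end{algorithmic}
\end{algorithm}

\begin{remark}[Information needed]
A message contains only the model and the counter $k$. A node uses $\mu$, its own $L_v$, the products $\ell w(v,\cdot)$, and whether it belongs to $S$. For $S=V$, no node needs $\bar L$ or any other node's smoothness constant. The choice $S=S_K$ requires one quantile of the $L_v$.
\end{remark}

\section{Convergence Result}

\begin{thrm}[Convergence of SJLA]\label{thm:main}
Suppose Assumptions 1--3 hold. Let $K\ge2$ and $B\ge0$ be integers, let $\ell>0$, and let $|S|\ge(1-1/K)n$. The output of Algorithm 1 satisfies
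\begin{align}
\E\norm{\hat x-x^*}^2\le\frac1K\left[11\Big(\frac78\Big)^BR^2+\Big(740+72\frac{\tau^2}{\ell^2}\Big)\frac{\sigma^2}{\mu^2}\right].\label{main}
\end{align}
The expected number of hops is at most $2\ell K$. The expected number of gradient evaluations is at most $K+s(S)(20\sqrt K+4B)$.
\end{thrm}

The bound tends to zero for every $\ell$, so a poor choice of jump length costs speed but creates no gap. With $\ell=\tau$, $B=B_0$ and $S=S_K$, the error is at most $823\sigma^2/(\mu^2K)$ at the costs shown in Table~\ref{tab}. We have not optimized the constants. The next statement has the same form as \eqref{old}.

\begin{coro}\label{cor}
Let $T\ge120s$ and $H\ge4\tau$. With $S=V$, $\ell=\tau$ and suitable $K$ and $B$, SJLA uses at most $T$ gradient evaluations and $H$ hops in expectation, and
\begin{align}
\E\norm{\hat x-x^*}^2=\cO\left(R^2e^{-T/(96s)}+\frac{\sigma^2}{\mu^2}\Big(\frac1T+\frac{s^2}{T^2}+\frac\tau H\Big)\right),
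\end{align}
where $\cO$ hides only an absolute constant.
\end{coro}

To compare the two algorithms on the same walk, take $p_J=0$, which removes the gap from \eqref{old}, and give SJLA the weights of $P_{IS}$. Then $\tau\le\bar L/(L_{\min}\eta)$ by Section II-C. Our hop bound thus improves on \eqref{old2} by the whole factor $\bar\kappa\log(4R^2/\epsilon)$, up to a constant. Our gradient bound contains neither $\eta$ nor $\bar L/L_{\min}$.

Two difficulties arise in the proof of Theorem~\ref{thm:main}.
\begin{enumerate}
\item The step $\gamma_k$ may be far larger than $1/L_v$. Solving a proximal subproblem accurately would handle this, but would add a logarithmic factor at every stop.
\item Consecutive stops are dependent. The resulting bias involves the movement $x^{k+1}-x^k$, and bounding that movement by smoothness would bring the $L_v$ into the hop count.
\end{enumerate}
The first lemma resolves the first difficulty. It also places the squared movement on the left side of the descent inequality.

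\begin{lem}\label{lem:local}
Let $0<\gamma\le1/(4\mu)$ and $x^+=\mathsf{Local}(v,x,\gamma)$. The call uses at most $1+\sqrt{32\gamma L_v}$ gradient evaluations, and
\[
\norm{x^+-x^*}^2+\norm{x^+-x}^2\le(1-\gamma\mu)\norm{x-x^*}^2-2\gamma\ip{g_v}{x-x^*}+8\gamma^2\norm{g_v}^2 .
\]
\end{lem}

For the second difficulty we use a Poisson equation, a standard tool for Markovian noise \cite{benveniste}. We need it only for the fixed vectors $g_v$, and the movement term of Lemma~\ref{lem:local} absorbs its remainder. Let $J(v,u)$ be the probability that $\mathsf{Jump}(v)=u$, and let $\bar g=\frac1{|S|}\sum_{v\in S}g_v$.

\begin{lem}\label{lem:jump}
The stopped jump has the following properties.
\begin{enumerate}
\item[(i)] A jump begun uniformly on $S$ ends uniformly on $S$ and makes at most $\ell n/|S|$ hops in expectation.
\item[(ii)] There are vectors $\zeta_v\in\R^d$ such that $\sum_uJ(v,u)(g_u-\bar g+\zeta_u)=\zeta_v$ for all $v$, and
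\[
\sum_{v\in S}\norm{\zeta_v}^2\le\frac{\tau^2}{\ell^2}\sum_{v\in S}\norm{g_v}^2 .
\]
\item[(iii)] If $\ell\ge\tau$ and $j\ge1+2\log_2n$, then $J^j(v,u)\le2/|S|$ for all $v,u$.
\end{enumerate}
\end{lem}

\begin{remark}[Arbitrary start and fixed budget]
Like \cite{liu24,liu26}, we analyze a stationary start. If $\ell\ge\tau$, part (iii) allows any starting node: after $\lceil1+2\log_2n\rceil$ preliminary jumps, the bounds of Theorem~\ref{thm:main} hold for the rest of the run with an extra factor $2$.

The gradient count can also be bounded on every run. Each $v\in S_K$ has $\kappa_v\le n\bar\kappa/(\lfloor n/K\rfloor+1)\le\bar\kappa K$. So for $S=S_K$, $\ell=\tau$ and $B=B_0\le\sqrt K$, no run uses more than $T=25\sqrt{\bar\kappa}K$ gradients, and the error is $\cO(\sqrt{\bar\kappa}\sigma^2/(\mu^2T))$.
\end{remark}

We turn to the lower bounds. A \emph{first-order algorithm} knows $\mu$, $\sigma$ and all the $L_v$. It adaptively queries pairs $(v,x)$ and receives $f_v(x)$ and $\nabla f_v(x)$. It may be randomized, has unlimited memory, and is not restricted by any graph. In the next two theorems, expectations are over both the instance and the algorithm.

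\begin{thrm}[Gradient lower bound]\label{thm:grad}
Fix $\mu,\sigma>0$, any constants $L_1\ge\dots\ge L_n\ge\mu$, and an integer $2\le K\le n$. In some dimension $d$, there is a random instance that satisfies Assumptions 1--3 and $\norm{x^*}\le\sigma/\mu$ and has the following property. Every first-order algorithm that makes at most $(K+s_K\sqrt K)/104$ queries in expectation has
\[
\E\norm{\hat x-x^*}^2\ge\frac{\sigma^2}{288\mu^2K}.
\]
If the $L_v$ are all equal, the instance also satisfies $\max_v\norm{g_v}\le\sigma$.
\end{thrm}

A \emph{local algorithm} starts at a uniformly random node. At each node it sees that node's label and entire loss function, together with the labels and degrees of its neighbors. It then hops to a neighbor of its choice or halts. Its memory, randomness and computation are unlimited.

\begin{thrm}[Hop lower bound]\label{thm:hop}
Fix $\mu,\sigma>0$ and integers $t\ge1$ and $K\ge8$. There is a randomly labeled graph, with average degree below $3$ and $\tau\le60t$ for the default weights, and a random instance on it with the following properties. The instance satisfies Assumptions 1--3 with $d=1$, $L_v=\mu$ and $|x^*|\le\sigma/\mu$. Every local algorithm that makes at most $tK/32$ hops in expectation has
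\[
\E|\hat x-x^*|^2\ge\frac{\sigma^2}{8\mu^2K}.
\]
\end{thrm}

On both families, $x^0=0$ gives $B_0=0$. A single tuning of SJLA therefore meets both lower bounds, up to absolute constants in the cost and in the error.

\begin{remark}[Scope of optimality]
The lower bounds do not address the additive warm-up cost. Theorem~\ref{thm:hop} concerns the worst graph with a given bound on $\tau$, and particular graphs may allow fewer hops. Theorem~\ref{thm:main} holds for all $K$, but for $K\gg n$ variance reduction can be faster, and we claim no optimality there.
\end{remark}

\appendix

\subsection{Intermediate Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Since $a\le8\gamma$, we have $m\le1+\sqrt{32\gamma L_v}$. The function $\phi=f_v-\frac\mu2\norm{\cdot-x}^2$ is convex and $L_v$-smooth. Define
\begin{align*}
\Phi(u)&=af_v(u)+\tfrac12\norm{u-x}^2=a\phi(u)+\tfrac{1+a\mu}2\norm{u-x}^2,\\
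\Phi_j(u)&=a\phi(y_j)+a\ip{\nabla\phi(y_j)}{u-y_j}+\tfrac{1+a\mu}2\norm{u-x}^2,\\
\Psi_j(u)&=\tfrac12\norm{u-x}^2+\textstyle\sum_{i=1}^j\theta_iA_i\Phi_i(u).
\end{align*}
Then $\Phi_j\le\Phi\le\Phi_j+\frac{aL_v}2\norm{\cdot-y_j}^2$. We have $A_{j-1}=(1-\theta_j)A_j$ and $A_0=0$, so $\sum_{i\le j}\theta_iA_i=A_j$. Thus $\Psi_j$ is a quadratic with Hessian $(1+A_j(1+a\mu))I$, and by \eqref{local} its minimizer is $u_j$.

We claim that $\Psi_j(u_j)\ge A_j\Phi(z_j)$. This is clear for $j=0$. If it holds for $j-1$, then
\begin{align*}
\Psi_j(u_j)&\ge A_{j-1}\Phi(z_{j-1})+\tfrac12\norm{u_j-u_{j-1}}^2+\theta_jA_j\Phi_j(u_j)\\
&\ge A_j\Phi_j(z_j)+\tfrac12\norm{u_j-u_{j-1}}^2\\
&\ge A_j\Phi(z_j).
\end{align*}
The first line uses the strong convexity of $\Psi_{j-1}$. The second uses $\Phi\ge\Phi_j$ and the convexity of $\Phi_j$. The third uses $z_j-y_j=\theta_j(u_j-u_{j-1})$ and $aL_vA_j\theta_j^2\le4aL_v/m^2\le1$. This proves the claim.

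Let $e=x-x^*$. Since $A_m=1$, the claim gives
\[
\Phi(z_m)+(1+\tfrac{a\mu}2)\norm{u_m-x^*}^2\le\Psi_m(x^*)\le\tfrac12\norm e^2+\Phi(x^*)=\norm e^2+af_v(x^*).
\]
By the convexity of $f_v$,
\[
\Phi(z_m)-af_v(x^*)\ge a\ip{g_v}{e}+a\ip{g_v}{z_m-x}+\tfrac12\norm{z_m-x}^2\ge a\ip{g_v}{e}-\tfrac{a^2}2\norm{g_v}^2 .
\]
Combine the two displays and multiply by $2\gamma/a=\frac12-\gamma\mu$. As $1+a\mu/2=a/(4\gamma)$, this gives
\[
\tfrac12\norm{u_m-x^*}^2\le(\tfrac12-\gamma\mu)\norm e^2-2\gamma\ip{g_v}{e}+a\gamma\norm{g_v}^2 .
\]
Add $\frac12\norm e^2$ to both sides. By the parallelogram law, the left side becomes $\norm{x^+-x^*}^2+\norm{x^+-x}^2$. The lemma follows from $a\le8\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:jump}]
Let $\one_S$ be the indicator vector of $S$, let $I_S=\operatorname{diag}(\one_S)$, and let $M=I_S+\ell\cL$. By \eqref{laplace} and connectivity, $y^\top My>0$ for $y\ne0$, so $M$ is invertible. Also $\one^\top M=\one_S^\top$.

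Since $V$ is finite and $S$ is reachable from every node, a jump from $v$ makes a finite expected number $\chi_v$ of hops. At $v$, it stops with probability $\one_S(v)/(\one_S(v)+\ell w(v))$ and hops to $u$ with probability $\ell w(v,u)/(\one_S(v)+\ell w(v))$. Conditioning on the first step gives
\begin{align}
MJ=I_S,\qquad (M\chi)_v=\ell w(v).\label{firststep}
\end{align}

(i) Multiplying \eqref{firststep} by $\one^\top$ gives $\one_S^\top J=\one_S^\top$ and $\sum_{v\in S}\chi_v=\ell\sum_vw(v)\le\ell n$.

(ii) Let $\tilde g_v=\one_S(v)(g_v-\bar g)$, which sums to zero over $V$. Coordinate by coordinate, solve $\ell\cL\zeta=\tilde g$ with $\sum_v\zeta_v=0$. By \eqref{tau},
\[
\sum_{v\in V}\norm{\zeta_v}^2\le\frac{\tau^2}{\ell^2}\sum_{v\in S}\norm{g_v-\bar g}^2\le\frac{\tau^2}{\ell^2}\sum_{v\in S}\norm{g_v}^2 .
\]
Moreover, $M\zeta=I_S(\zeta+\tilde g)=MJ(\zeta+\tilde g)$, so $J(\zeta+\tilde g)=\zeta$. This is the required identity, because $J(v,\cdot)$ is supported on $S$.

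(iii) Let $h\in\R^V$ satisfy $\one_S^\top h=0$, and put $y=Jh$. Then $\one_S^\top y=0$ and $I_Sh=I_Sy+\ell\cL y$. In particular, $\cL y$ is supported on $S$, so $\ip{I_Sy}{\cL y}=y^\top\cL y\ge0$. Also $\tau\norm{\cL y}\ge\min_c\norm{y-c\one}\ge\norm{I_Sy}$. Hence
\[
\norm{I_Sh}^2\ge(1+\ell^2/\tau^2)\norm{I_Sy}^2\ge2\norm{I_Sy}^2 .
\]
Iterate this from $h=\one_{\{u\}}-\one_S/|S|$ with $u\in S$. For $v\in S$ we get $J^{j-1}(v,u)\le1/|S|+2^{-(j-1)/2}\le2/|S|$. The first jump always ends in $S$, so the claim follows.
\end{proof}

\subsection{Formal Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:jump}(i), every $v_k$ is uniform on $S$.

\emph{Costs.} Since $|S|\ge n/2$, the expected number of hops is at most $2\ell K$. By Lemma~\ref{lem:local}, each warm-up call uses at most $1+\sqrt{8\kappa_{v_0}}\le4\sqrt{\kappa_{v_0}}$ gradients, and stop $k$ uses at most $1+10\sqrt{\kappa_{v_k}/k}$. The gradient bound follows from $\sum_{k\le K}k^{-1/2}\le2\sqrt K$.

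\emph{Noise terms.} Put $\Gamma^2=\frac1{|S|}\sum_{v\in S}\norm{g_v}^2$ and $Z^2=\frac1{|S|}\sum_{v\in S}\norm{\zeta_v}^2$. Let $p=1-|S|/n\le1/K$. Since $\sum_vg_v=0$, we have $|S|\bar g=\sum_v(\one_S(v)-1+p)g_v$. The Cauchy-Schwarz inequality then gives $\norm{\bar g}^2\le p\sigma^2/(1-p)$. Together with Lemma~\ref{lem:jump}(ii),
\begin{align}
\Gamma^2\le2\sigma^2,\qquad Z^2\le2\sigma^2\tau^2/\ell^2,\qquad \norm{\bar g}^2\le2\sigma^2/K.\label{noise}
\end{align}
For $k\ge1$ define
\[
e_k=x^k-x^*,\qquad r_k=\E\norm{e_k}^2,\qquad c_k=\E\ip{\zeta_{v_{k-1}}}{e_k}.
\]
Note that $|c_k|\le Z\sqrt{r_k}$.

\emph{Warm-up.} Apply Lemma~\ref{lem:local} with $\gamma=1/(4\mu)$ and use $\frac1{2\mu}\norm{g_v}\norm{x-x^*}\le\frac18\norm{x-x^*}^2+\frac1{2\mu^2}\norm{g_v}^2$. This gives $\norm{x^+-x^*}^2\le\frac78\norm{x-x^*}^2+\norm{g_v}^2/\mu^2$. After $B$ calls,
\begin{align}
r_1\le(7/8)^BR^2+8\Gamma^2/\mu^2.\label{warm}
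\end{align}

\emph{One stop.} The vector $e_k$ is determined by $v_0,\dots,v_{k-1}$. Given these nodes, $v_k$ has law $J(v_{k-1},\cdot)$. With $\Delta_k=x^{k+1}-x^k$, Lemma~\ref{lem:jump}(ii) therefore gives
\[
\E\ip{g_{v_k}-\bar g}{e_k}=c_k-\E\ip{\zeta_{v_k}}{e_k}=c_k-c_{k+1}+\E\ip{\zeta_{v_k}}{\Delta_k}.
\]
Insert this in Lemma~\ref{lem:local} and use $-2\gamma_k\ip{\zeta_{v_k}}{\Delta_k}\le\norm{\Delta_k}^2+\gamma_k^2\norm{\zeta_{v_k}}^2$. The terms $\E\norm{\Delta_k}^2$ cancel, leaving
\begin{align}
r_{k+1}\le(1-\gamma_k\mu)r_k+2\gamma_k(c_{k+1}-c_k)+2\gamma_k\norm{\bar g}\sqrt{r_k}+\gamma_k^2(Z^2+8\Gamma^2).\label{rec}
\end{align}

\emph{Summation.} Let $W_k=(k+10)^2r_k-6(k+10)c_k/\mu$. Write $t_k=k+11$, so that $\gamma_k=3/(\mu t_k)$. Multiplying \eqref{rec} by $t_k^2$ gives
\begin{align*}
W_{k+1}&\le W_k-(t_k+1)r_k-\frac{6c_k}\mu+\frac{6t_k}\mu\norm{\bar g}\sqrt{r_k}+\frac9{\mu^2}(Z^2+8\Gamma^2)\\
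&\le W_k+\frac9{\mu^2}\big(2Z^2+8\Gamma^2+t_k\norm{\bar g}^2\big).
\end{align*}
The second line uses $6|c_k|/\mu\le r_k+9Z^2/\mu^2$ and $6\norm{\bar g}\sqrt{r_k}/\mu\le r_k+9\norm{\bar g}^2/\mu^2$. From $|c_k|\le Z\sqrt{r_k}$ we also have
\[
W_1\le242r_1+9Z^2/\mu^2,\qquad W_{K+1}\ge\tfrac12t_K^2r_{K+1}-18Z^2/\mu^2 .
\]
Summing over $k=1,\dots,K$ and using $\sum_kt_k\le t_K^2$, we obtain
\[
\tfrac12t_K^2r_{K+1}\le242r_1+\frac{(27+18K)Z^2+72K\Gamma^2+9t_K^2\norm{\bar g}^2}{\mu^2}.
\]
Now apply \eqref{warm}, with $72K+1936\le176t_K$ and $27+18K\le18t_K$:
\[
r_{K+1}\le\frac{484}{t_K^2}\Big(\frac78\Big)^BR^2+\frac{352\Gamma^2+36Z^2}{\mu^2t_K}+\frac{18\norm{\bar g}^2}{\mu^2}.
\]
Finally, \eqref{noise}, $t_K\ge K$ and $t_K^2\ge44K$ give \eqref{main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Take $B=\lfloor T/(12s)\rfloor$ and $K=\lfloor\min\{T/3,\ T^2/(60s)^2,\ H/(2\tau)\}\rfloor\ge2$. Each of $K$, $20s\sqrt K$ and $4sB$ is at most $T/3$, and $2\tau K\le H$. Substitute in \eqref{main} and use $7/8\le e^{-1/8}$.
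\end{proof}

\subsection{Proofs of the Lower Bounds}

We first construct a function that reveals one hidden vector per query. Let $N$ and $D$ be positive integers, and split $\R^{ND}$ into $N$ segments of $D$ coordinates. For $j\le N$, let $h_j$ be a standard basis vector in segment $j$. For $N\ge2$ and $1\le k\le N$, put $\rho=1/(8N^2)$ and
\begin{align*}
F^k(z)&=\max\Big\{\max_{j\le k}\big(N\ip{h_j}{z}-j\big),\ 2N\norm z-8N^2\Big\},\\
\hat F^k(y)&=\min_z\Big\{F^k(z)+\frac1{2\rho}\norm{z-y}^2\Big\}.
\end{align*}
For $N=1$, put $\hat F^1(y)=\ip{h_1}{y}$. In both cases write $\hat F=\hat F^N$.

\begin{lem}\label{lem:hard}
These functions have the following properties.
\begin{enumerate}
\item[(i)] $\hat F$ is convex. It is $8N^2$-smooth if $N\ge2$ and linear if $N=1$.
\item[(ii)] The minimizer of $\hat F+\frac12\norm\cdot^2$ is $y^*=-\sum_j\beta_jh_j$, where the $\beta_j\in[\frac12,\frac32]$ depend only on $j$ and $N$.
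\item[(iii)] If $\norm y>9N$, or if $|\ip{h_j}{y}|\le1/(4N)$ for all $j\ge k$, then $\hat F^k$ and $\hat F$ have the same value and gradient at $y$.
\end{enumerate}
\end{lem}

\begin{proof}
The case $N=1$ is immediate, so let $N\ge2$. Each $F^k$ is convex and $2N$-Lipschitz, and $\hat F^k$ is its Moreau envelope. Hence $\hat F^k$ is convex and $1/\rho$-smooth, which proves (i). The minimizing $z$ is characterized by $(y-z)/\rho\in\partial F^k(z)$, and then $\nabla\hat F^k(y)=(y-z)/\rho$. In particular, $\norm{z-y}\le2N\rho=1/(4N)$.

(ii) Set
\[
\beta_j=1+\frac{(N+1)/2-j}{N(1+\rho)},\qquad \xi=\sum_j\beta_jh_j,\qquad z=-(1+\rho)\xi .
\]
Then $\beta_j\in[\frac12,\frac32]$ and $\sum_j\beta_j=N$. At $z$, all the linear pieces of $F^N$ equal $-N(1+\rho)-(N+1)/2\ge-3N$. The norm piece is at most $-4N^2$, since $\norm z\le2N$. So every linear piece is active, and $\xi=\sum_j(\beta_j/N)Nh_j\in\partial F^N(z)$. At $y^*=z+\rho\xi=-\xi$ we get $\nabla\hat F(y^*)=\xi=-y^*$, as required.

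(iii) It suffices to show that $F^k=F^N$ on the closed ball of radius $1/(4N)$ around $y$. Let $z$ lie in this ball. In the first case $\norm z\ge8N$, so the norm piece is at least $N\norm z$ and dominates all the linear pieces. In the second case $|N\ip{h_j}{z}|\le\frac12$ for all $j\ge k$, so piece $k$ dominates every piece $j>k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grad}]
\emph{Groups.} Let $b=\lfloor n/K\rfloor$, $q=n/b\in[K,2K]$ and $m=\lfloor q\rfloor\ge K$. For $i\le m$, group $i$ consists of the nodes $(i-1)b+1,\dots,ib$. Set
\[
N_i=\max\Big\{1,\Big\lfloor\sqrt{\kappa_{ib}/(9q)}\Big\rfloor\Big\}\ge\frac{\sqrt{\kappa_{ib}}}{6\sqrt q},\qquad \cN=\sum_{i\le m}N_i .
\]
The $\kappa_v$ are nonincreasing and $(m+1)b>n$, so
\[
b\sum_{i\le m}\sqrt{\kappa_{ib}}\ge\sum_{v>b}\sqrt{\kappa_v}=(n-b)s_K\ge ns_K/2 .
\]
Thus $\cN\ge s_K\sqrt K/12$. Also $\cN\ge K$, so $K+s_K\sqrt K\le13\cN$. The algorithm therefore makes at most $\cN/8$ queries in expectation.

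\emph{Instance.} Let $d=\cN D$, with $D$ chosen below. Split $x\in\R^d$ into blocks $x_{[i]}\in\R^{N_iD}$, which we also view as vectors of $\R^d$. In segment $j$ of block $i$, choose a basis vector $h_{ij}$ uniformly, independently for all $(i,j)$. Let $\hat F_i$ be the resulting function of Lemma~\ref{lem:hard} with $N=N_i$. With $\delta^2=4\sigma^2/(9q\mu^2\cN)$, define
\[
f_v(x)=\tfrac\mu2\norm x^2+q\mu\delta^2\hat F_i(x_{[i]}/\delta)\qquad\text{for $v$ in group $i$},
\]
and $f_v(x)=\frac\mu2\norm x^2$ for $v>mb$.

Assumption 2 is clear. If $v>mb$ or $N_i=1$, then $f_v$ is $\mu$-smooth. Otherwise its smoothness is at most $\mu(1+8qN_i^2)\le9q\mu N_i^2\le L_{ib}\le L_v$. So Assumption 1 holds.

Since $qb=n$, we have $f(x)=\frac\mu2\norm x^2+\mu\delta^2\sum_i\hat F_i(x_{[i]}/\delta)$. Lemma~\ref{lem:hard}(ii) gives
\[
x^*=-\delta\sum_{i,j}\beta_{ij}h_{ij},\qquad \norm{x^*}^2\le\tfrac94\delta^2\cN=\frac{\sigma^2}{q\mu^2}.
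\]
In group $i$ we have $g_v=\mu x^*-q\mu x^*_{[i]}$, so $\norm{g_v}^2=\mu^2\big(\norm{x^*}^2+q(q-2)\norm{x^*_{[i]}}^2\big)$. For $v>mb$ we have $g_v=\mu x^*$. Averaging gives $\frac1n\sum_v\norm{g_v}^2=(q-1)\mu^2\norm{x^*}^2\le\sigma^2$, which is Assumption 3.

If the $L_v$ are equal, then $\norm{x^*_{[i]}}^2=\norm{x^*}^2/m$. As $m>q-1$, we then have $\norm{g_v}^2\le q\mu^2\norm{x^*}^2\le\sigma^2$ for every $v$.

\emph{An idealized run.} Run the algorithm a second time with the same random seed, but answer its $k$th query to group $i$ with $\hat F_i^{\min\{k,N_i\}}$ in place of $\hat F_i$. Fix a pair $(i,j)$, the seed, and all hidden vectors other than $h_{ij}$. The idealized run does not depend on $h_{ij}$ until its $j$th query to group $i$ is answered. Consider two kinds of bad events in this run.
\begin{enumerate}
\item[(a)] For some $k\le j$, there is a $k$th query $x$ to group $i$, and $y=x_{[i]}/\delta$ satisfies $\norm y\le9N_i$ and $|\ip{h_{ij}}{y}|>1/(4N_i)$. A vector of norm at most $9N_i$ has at most $(36N_i^2)^2$ coordinates this large. So this event has probability at most $N_i(36N_i^2)^2/D$.
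\item[(b)] The run halts after fewer than $j$ queries to group $i$, and segment $(i,j)$ of $\hat x/\delta$ is within distance $1/4$ of $-\beta_{ij}h_{ij}$. The $D$ possible values of $-\beta_{ij}h_{ij}$ are at least $1/\sqrt2$ apart. So this event has probability at most $1/D$.
\end{enumerate}
Choose $D$, depending only on the $N_i$, so that these bounds sum to at most $1/4$ over all $(i,j)$. If no event (a) occurs, then Lemma~\ref{lem:hard}(iii) and induction on the queries show that the real and idealized runs coincide.

\emph{Conclusion.} By Markov's inequality, the real run makes more than $\cN/2$ queries with probability at most $1/4$. So with probability at least $1/2$, it makes at most $\cN/2$ queries and no bad event occurs. In that case, there are at least $\cN/2$ pairs $(i,j)$ for which group $i$ received fewer than $j$ queries. Each such pair contributes at least $\delta^2/16$ to $\norm{\hat x-x^*}^2$. Hence
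\[
\E\norm{\hat x-x^*}^2\ge\frac{\delta^2\cN}{64}=\frac{\sigma^2}{144q\mu^2}\ge\frac{\sigma^2}{288\mu^2K}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hop}]
\emph{Graph.} There are $K$ clusters of $K(2t+1)$ nodes each. A cluster has a hub, which is adjacent to all of its other nodes. We call these outer nodes. Of the outer nodes, $2tK$ are ordinary and are matched in pairs by edges within the cluster. The other $K-1$ are gates. Every two clusters are joined by one edge between gates, and each gate is used once.

Each outer node thus has two neighbors, its hub and its partner, and the average degree is below $3$. The hubs have fixed labels. In each cluster, independently, the outer nodes receive a uniformly random permutation of a fixed set of labels.

\emph{Relaxation time.} Let $y\perp\one$ and $\mathcal E=\sum_{\{u,v\}\in E}(y_u-y_v)^2$. Let $Y_i$ be the value of $y$ at hub $i$, and let $\bar Y$ be the mean of the $Y_i$. The pairs of hubs are joined by edge-disjoint paths of length $3$, so
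\[
\sum_i(Y_i-\bar Y)^2=\frac1K\sum_{i<j}(Y_i-Y_j)^2\le\frac{3\mathcal E}K .
\]
Comparing each node with its hub gives
\[
\norm y^2\le\sum_v(y_v-\bar Y)^2\le2\mathcal E+2K(2t+1)\frac{3\mathcal E}K\le20t\,\mathcal E .
\]
Hence $\lambda_2\ge1/(20t)$ and $\tau\le60t$.

\emph{Losses.} Take uniform signs $\xi_1,\dots,\xi_K$, independent of each other and of the labels. Put $f_v(x)=\frac\mu2(x-\xi_i\sigma/\mu)^2$ on cluster $i$. With $\bar\xi$ the mean sign, $x^*=\bar\xi\sigma/\mu$ and $\frac1n\sum_vg_v^2=\sigma^2(1-\bar\xi^2)\le\sigma^2$.

\emph{Exploration.} Call an outer node exposed once it or its partner has been visited. Condition on the signs, the seed, the history, and the positions of all exposed labels. In each cluster, the remaining labels are then uniformly distributed over the unexposed positions.

Let $H=\lfloor tK/8\rfloor$. Before each of the first $H$ hops, at most $2H\le tK/4$ nodes are exposed. So every cluster still has at least $tK$ unexposed ordinary nodes, and it has fewer than $K$ gates. Whichever label the algorithm chooses, the hop lands on an unexposed gate with conditional probability at most $1/t$. The number $X$ of such hops among the first $H$ therefore satisfies $\E X\le K/8$.

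By two applications of Markov's inequality, with probability at least $1/2$ the algorithm halts within $H$ hops and $X\le K/2$. In that case, every edge between clusters that it crossed had its ends exposed either at the start or by one of these $X$ hops. It has then visited at most $X+2\le3K/4$ clusters. So the number $U$ of unvisited clusters satisfies $\E U\ge K/8$.

Given the labels, the seed and the whole run, the signs of the unvisited clusters remain independent and uniform. The conditional variance of $x^*$ is thus $U\sigma^2/(\mu^2K^2)$, and
\[
\E|\hat x-x^*|^2\ge\frac{\sigma^2\,\E U}{\mu^2K^2}\ge\frac{\sigma^2}{8\mu^2K}.\qedhere
\]
\end{proof}

\end{document}
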